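# The Price of Flatness: Tight Bounds for All Learners in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how flatness and generalization trade off in stochastic convex optimization, for all learning algorithms at once. Suppose that the losses are non-negative, convex and $\beta$-smooth, and that the population risk vanishes on a ball of radius $\rho$ whose center has norm at most $D$. We show that the best high-probability risk of a learner that must return an $r$-flat empirical minimum from $n$ examples is
$$\widetilde\Theta\Big(\beta D^2\min\Big\{1,\ \frac{D}{(\rho-r)\,n}\Big\}\Big)$$
for all $0\le r\le\rho\le D/200$. Generalization is therefore governed by the flatness that the learner leaves unused. For $r=0$, the flatness radius determines the dimension-free sample complexity of interpolation, and gradient descent run to convergence is optimal. For $r=\rho$, every learner can be forced to have constant risk, on problems where gradient descent has risk $O(1/n)$. Our upper bounds also have a distribution-free form, in which flatness is checked on the training set alone. For Lipschitz losses, we determine the expected risk of the best interpolating learner up to a constant factor.

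## 1 Introduction

When many parameter vectors fit the training data, which one should a learner choose? A long-standing answer is to choose a flat one, around which the training loss stays small (Hochreiter and Schmidhuber, 1997; Keskar et al., 2017). This principle underlies Sharpness-Aware Minimization (SAM; Foret et al., 2021) and its many variants.

Schliserman, Vansover-Hager and Koren (2025) tested the principle in stochastic convex optimization (SCO). They assume that the loss vanishes on a ball of radius $\rho$, and show that a flat empirical minimum can still have constant population risk. They also show that two sharpness-aware gradient methods can overfit when their perturbation radius $r$ exceeds $\rho$. These results concern particular minimizers and particular algorithms. The authors ask whether all flat minima can be bad, what happens when $r\le\rho$, and whether other variants of SAM fare differently. Behind all three is a question that refers to no algorithm:

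> *How well can a learner generalize if it has to return a flat minimum?*

We answer this question up to a logarithmic factor. The optimal risk depends on $\rho$ and $r$ only through $\rho-r$, and is inversely proportional to it. The *existence* of a flat minimum helps, since it makes interpolation safe in any dimension. *Returning* a flat minimum uses up this benefit, and returning one as flat as the population allows uses up all of it.

### 1.1 Summary of contributions

Below, $D$ bounds the norm of the flat minimum, and logarithmic factors in the confidence are omitted.

**(i)** The $r$-flat empirical minimum of least norm has risk $O(\beta D^3/((\rho-r)n))$ in every dimension. The same bound holds for its sharpness-aware population risk. A version of the result requires only that the *observed sample* has a $\rho$-flat minimum (Theorem 1).

**(ii)** Gradient descent (GD) with step size $\eta$ has risk $O(D^2/(\eta T)+\beta D^3/(\rho n))$ after any number $T$ of steps, including $T=\infty$. This bound also has a distribution-free version, which extends to approximately flat minima (Theorem 2).

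**(iii)** No learner improves on (i), whatever its running time, even if it is only required to be flat up to an inverse-polynomial error (Theorem 3). For Lipschitz losses, the expected risk of the best interpolating learner is determined up to a constant (Theorem 4).

### 1.2 Related work

***Flat minima and generalization.*** Dinh et al. (2017) and Wen et al. (2023) show that sharpness can fail to predict generalization in neural networks. The PAC-Bayes bound of Foret et al. (2021) grows with the dimension. The closest work is that of Schliserman et al. (2025), from which we take the model and the definition of flatness. Their population upper bounds contain a term $\eta\beta^2r^2T$, and so become vacuous as training converges. Their algorithmic lower bounds require $r>\rho$.

***Empirical risk minimization in SCO.*** An empirical risk minimizer (ERM) can overfit in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). Burla and Livni (2026) construct non-smooth problems in linear dimension in which all sufficiently accurate ERMs overfit. This cannot happen in our setting, where the population minimizer is itself a flat ERM. We have to show instead that no learner can *identify* a good one. Lower bounds for all interpolators are known in linear regression (Muthukumar et al., 2020; Zhu and Lu, 2026), where they come from fitting label noise. Our problems have no noise.

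***Smooth realizable SCO.*** Stability analyses give GD and SGD expected risk $O(1/(\eta T)+1/n+\eta T/n^2)$, which requires early stopping (Lei and Ying, 2020; Nikolakakis et al., 2022). Zhang et al. (2023) conjectured that the last term can be removed. Theorem 2 replaces it by a term that depends on flatness and not on $T$. The case $\rho=0$ of Theorem 3 shows that some additional assumption is necessary.

***Margins.*** Flatness is a margin condition for a convex feasibility problem. The perceptron argument (Agmon, 1954; Novikoff, 1962) and sample compression (Littlestone and Warmuth, 1986) yield an $r$-flat learner with risk $\widetilde O(\beta D^4/((\rho-r)^2n))$. This is the best bound we know how to derive from earlier work. It is vacuous below $\rho-r\approx D/\sqrt n$, whereas we show that the true threshold is $D/n$. Lauer (2023) gives dimension-free margin bounds for constraints with additional algebraic structure.

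***Techniques.*** We use the non-expansiveness of gradient steps as in Hardt et al. (2016). Bounding leave-one-out errors through Lagrange multipliers is classical for support vector machines (Vapnik and Chapelle, 2000). Computing moments of the risk by leaving out several examples appears in Gärtner and Welzl (2001) and Campi and Garatti (2008). The weighted subset lattice in our lower bound is inspired by the learning graphs of Belovs (2012). Hiding a solution by a rotation goes back to Nemirovski and Yudin (1983).

## 2 Problem setup

A problem consists of a distribution $\mathcal D$ on a set $\mathcal Z$ and a loss $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ that is convex in its first argument. Given $S=(z_1,\dots,z_n)\sim\mathcal D^n$, the population and empirical risks are
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$
The loss is $\beta$-smooth if each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz. We write
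$$F_S^r(w)=\max_{\|v\|\le r}F_S(w+v),$$
and define $F^r(w)$ and $f^r(w,z)$ in the same way. All functions and learners are assumed measurable.

**Definition 1** (flatness; Schliserman et al., 2025). A point $u$ is a *$\rho$-flat minimum* of a non-negative function if the function vanishes on the closed ball of radius $\rho$ around $u$.

**Definition 2.** A *problem* is $(\rho,D)$-flat if $F$ has a $\rho$-flat minimum $w^\star$ with $\|w^\star\|\le D$. A *sample* is $(\rho,D,\varepsilon)$-flat if some $u$ with $\|u\|\le D$ satisfies $\frac1n\sum_if^\rho(u,z_i)\le\varepsilon$. When $\varepsilon=0$, we call the sample $(\rho,D)$-flat.

In a $(\rho,D)$-flat problem, continuity gives $f^\rho(w^\star,z)=0$ for almost every $z$. Hence almost every sample is $(\rho,D)$-flat, and risk equals excess risk.

We consider three kinds of learners.

- ***$r$-flat learners.*** These are arbitrary, possibly randomized, rules that return an $r$-flat minimum of $F_S$ whenever one exists. They may know $f$ and all parameters, but not $\mathcal D$. The $0$-flat learners are the interpolating ones.

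- ***Minimum-norm Sharpness-Aware ERM (SA-ERM).*** Let $C_z=\{w:f^r(w,z)=0\}$, a closed convex set. This $r$-flat learner returns the point of least norm in $\bigcap_iC_{z_i}$.

- ***Gradient descent.*** This learner starts at $w_1=0$ and sets $w_{t+1}=w_t-\eta\nabla F_S(w_t)$.

***Notations.*** Norms and distances are Euclidean, $[x]_+=\max\{x,0\}$, and $\tau_\delta=e\lceil\ln(1/\delta)\rceil$ for $\delta\in(0,1)$. The letter $c$ denotes a positive absolute constant.

## 3 SA-ERM: Flat minima of least norm

An arbitrary flat minimum can overfit. Our first result shows that the one of least norm generalizes, provided that a somewhat flatter minimum is also available.

**Theorem 1.** *Let $0\le r<\rho\le D$, and let $\widehat w$ be the output of minimum-norm SA-ERM. For an arbitrary problem, set*
$$Y=\mathbb E_z\min\{\operatorname{dist}(\widehat w,C_z),D\}$$
*if $S$ is $(\rho,D)$-flat, and $Y=0$ otherwise. With probability at least $1-\delta$,*
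$$Y\le\tau_\delta\,\frac{4D^2}{(\rho-r)n}.$$
*In particular, in a $(\rho,D)$-flat problem, with probability at least $1-\delta$,*
$$F(\widehat w)\le F^r(\widehat w)\le\tau_\delta\cdot\begin{cases}\dfrac{2\beta D^3}{(\rho-r)n}&\text{if $f$ is $\beta$-smooth,}\\[2ex]\dfrac{4GD^2}{(\rho-r)n}&\text{if $f$ is $G$-Lipschitz.}\end{cases}$$
*All three bounds hold in expectation without the factor $\tau_\delta$.*

The first bound assumes neither flatness nor realizability of the population. Finding a $\rho$-flat minimum on the training set certifies that $\widehat w$ is typically close to an $r$-flat minimum of a fresh loss. A union bound over a grid allows $\rho$ and $D$ to be chosen after seeing the data. The full proof is in Appendix A.

*Proof sketch.* Enlarge the sample by some fresh examples. If the enlarged sample is still nearly $\rho$-flat, the spare flatness bounds the sum of the Lagrange multipliers by $O(D^2/(\rho-r))$. Deleting any set of examples then moves the solution by at most the sum of their multipliers.

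Otherwise, the fresh examples have destroyed flatness. An averaging argument and the minimax theorem give weights of total mass $O(D/(\rho-r))$ such that any deletion restoring flatness has weight at least one.

In both cases, the errors on deleted examples are controlled by weights of bounded total mass. A counting argument turns this into an exponential tail bound. $\square$

## 4 GD: Benefiting from flat minima without seeking them

GD makes no attempt to find a flat minimum and may converge to a sharp one. It is nevertheless protected by the existence of a flat minimum.

**Theorem 2.** *Let $f$ be $\beta$-smooth, $0<\eta\le1/(2\beta)$, $0<\rho\le D$, $\varepsilon\ge0$ and $T\ge1$. For an arbitrary distribution, set*
$$Y=\mathbb E_z\min\{f(w_{T+1},z),\beta D^2\}$$
*if $S$ is $(\rho,D,\varepsilon)$-flat, and $Y=0$ otherwise. With probability at least $1-\delta$,*
$$Y\le\tau_\delta\left(4\varepsilon+\frac{D^2}{\eta T}+\frac{4\beta D(D^2+\eta T\varepsilon)}{\rho n}\right).$$
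*In a $(\rho,D)$-flat problem, we may take $\varepsilon=0$, and then $Y=F(w_{T+1})$ almost surely. Moreover, GD converges to an ERM $w_\infty$, and with probability at least $1-\delta$,*
$$F(w_\infty)\le\tau_\delta\,\frac{4\beta D^3}{\rho n}.$$
*Both bounds hold in expectation without the factor $\tau_\delta$.*

The flat empirical minimum that certifies the first bound may itself overfit. The guarantee is for the point that GD finds. The proof, in Appendix B, follows that of Theorem 1. The multiplier of an example is replaced by the total length of the gradient steps that it contributes.

## 5 All learners: The price of flatness

Our main result shows that the dependence on $\rho-r$ in Theorem 1 is unavoidable. Define
$$\kappa=\min\Big\{n,\ \frac D{\rho-r}\Big\},$$
with $\kappa=n$ when $r=\rho$.

**Theorem 3.** *Let $n\ge2$, $\beta,D>0$ and $0\le r\le\rho\le D/200$. There is a non-negative, convex, $\beta$-smooth loss in dimension $\exp(O(\kappa\log\kappa))$ with the following property. For every learner, there is a distribution for which the problem is $(\rho,D)$-flat and, with probability at least $1/(27\sqrt\kappa)$, the output $\widehat w$ satisfies*
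$$F_S^r(\widehat w)>\frac{\beta D^2}{5000\,n\kappa^2}\qquad\text{or}\qquad F(\widehat w)\ge c\,\beta D^2\,\frac\kappa n.$$
*If $\rho-r\le D/(50n)$, the probability is at least $1/4$.*

For an $r$-flat learner, the first alternative never occurs. Let $R_n(\delta)$ be the infimal risk that an $r$-flat learner can guarantee with probability $1-\delta$ on all $\beta$-smooth $(\rho,D)$-flat problems.

**Corollary 1.** *Under the conditions of Theorem 3, for every $\delta<1/(27\sqrt\kappa)$,*
$$c\,\beta D^2\,\frac\kappa n\ \le\ R_n(\delta)\ \le\ 2\tau_\delta\,\beta D^2\,\frac\kappa n.$$

The upper bound is Theorem 1 when $\kappa<n$. When $\kappa=n$, it follows from the bound $F(\widehat w)\le\beta D^2/2$ in Appendix A.2. We note three consequences.

***Flatness governs interpolation.*** For $r=0$, the optimal rate is $\widetilde\Theta(\beta D^2\min\{1,D/(\rho n)\})$, and GD attains it.

***Full flatness forces overfitting.*** For $r=\rho=D/200$, every $r$-flat learner has risk $\Omega(\beta D^2)$ with probability at least $1/4$ on some problem. On that same problem, GD has expected risk $O(\beta D^2/n)$. So does minimum-norm SA-ERM with radius $\rho/2$.

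***The bound covers every method that minimizes $F_S^r$ accurately.*** For example, Schliserman et al. (2025, Theorem 2) show that sharpness-aware gradient descent, started at the origin with $\eta\le1/(4\beta)$ and $0<r\le\rho$, has averaged iterate satisfying $F_S^r(\widehat w)\le D^2/(\eta T)$. The risk lower bound therefore applies to it once $\eta\beta T\ge5000n\kappa^2$.

*Proof sketch of Theorem 3.* Each example is an affine subspace, and the loss vanishes within distance $\rho$ of it. An $r$-flat minimum must lie within $\rho-r$ of every observed subspace.

The coordinates $x_B$ are indexed by sets $B$ of examples, and example $j$ requires $x_{B\cup\{j\}}=x_B$. Observing a set $A$ of $N$ examples thus propagates the value $x_\varnothing$ to the subsets of $A$. We choose the norm so that this propagation tolerates an error of order $1/N$ in each constraint. The same norm gives constant total weight to the coordinates $B\cup\{j\}$ with $B\subseteq A$, for *every* unseen $j$.

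A random rotation hides these coordinates from the learner, whose output then violates the constraints of unseen examples by a constant on average. We take $N\approx\kappa$ and make all but an $N/n$ fraction of the examples uninformative. The full proof is in Appendix C. $\square$

With other parameters, the construction gives a constant-probability lower bound for Lipschitz losses.

**Theorem 4.** *Let $n\ge2$, $G,D>0$ and $0<\rho\le D/200$. There is a non-negative, convex, $G$-Lipschitz loss with the following property. For every interpolating learner, there is a distribution for which the problem is $(\rho,D)$-flat and, with probability at least $1/16$,*
$$F(\widehat w)\ge c\,GD\min\Big\{1,\frac D{\rho n}\Big\}.$$

Together with Theorem 1, this shows that the minimax expected risk of interpolation is $\Theta(GD\min\{1,D/(\rho n)\})$.

The construction also shows that small curvature cannot replace Definition 1. For the loss $\operatorname{dist}(w,z)^4$, the Hessian vanishes at every minimizer. Still, for every $n\ge2$, every interpolating learner can be forced to have constant risk (Appendix C.4).

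## 6 Discussion and Limitations

In the convex setting, the belief that flat minima aid generalization and the counterexamples to it describe different ends of one tradeoff. A flat minimum in the landscape limits the total influence that the examples can have on the solution. Requiring the solution itself to be flat weakens this limit, and the minimax risk follows the difference $\rho-r$.

***Limitations.*** For smooth losses, our bounds match for the high-probability risk, up to a factor $\log(1/\delta)$. When $\kappa\ll n$, they place the *expected* risk only between the orders $\beta D^2\sqrt\kappa/n$ and $\beta D^2\kappa/n$. The lower bounds are worst-case statements: the hard distribution depends on $n$, and the dimension is exponential. Minimum-norm SA-ERM need not be computationally efficient.

***Open questions and future work.*** It remains to find the exact expected risk for smooth losses, and to decide whether Theorem 3 holds in polynomial dimension. It would also be useful to know which non-convex models admit a guarantee like Theorem 2.

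## A Proofs for Section 3

For a finite index set $J$, write $S_J=(z_j)_{j\in J}$ and $f_j=f(\cdot,z_j)$. We apply Definition 2 to $S_J$ with the normalization $1/n$, even when $|J|>n$.

### A.1 Two lemmas

**Lemma 1.** *Let $\ell:\mathcal Z^n\times\mathcal Z\to[0,\infty)$ be symmetric in its first $n$ arguments, and let $K>0$. Suppose that every family $S_J$ with $n<|J|\le2n$ has weights $\Lambda_j\ge0$ such that $\sum_{j\in J}\Lambda_j\le K$ and*
$$\max_{j\in J\setminus I}\ell(S_I,z_j)\le\sum_{j\in J\setminus I}\Lambda_j\qquad\text{for all }I\subset J\text{ with }|I|=n.\tag{1}$$
*Then $Y=\mathbb E_z\ell(S,z)$ satisfies $\mathbb EY\le K/n$ and $\Pr(Y>\tau_\delta K/n)\le\delta$.*

*Proof.* Define
$$\Phi(J)=\sum_{I\subseteq J,\ |I|=n}\ \prod_{j\in J\setminus I}\ell(S_I,z_j),$$
so that $\Phi(J)=1$ when $|J|=n$. Let $n<|J|\le2n$ and fix $I$. Among the products that omit one factor, the smallest is the one that omits the largest factor. Therefore (1) gives
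$$\prod_{j\in J\setminus I}\ell(S_I,z_j)\le\sum_{i\in J\setminus I}\Lambda_i\prod_{j\in J\setminus I,\ j\ne i}\ell(S_I,z_j).$$
Summing over $I$ yields $\Phi(J)\le\sum_{i\in J}\Lambda_i\Phi(J\setminus\{i\})$. By induction, $\Phi(J)\le K^{|J|-n}$.

Now draw $n+m$ independent examples, where $1\le m\le n$. Each term of $\Phi([n+m])$ has expectation $\mathbb EY^m$. Hence
$$\mathbb EY^m\le\frac{K^m}{\binom{n+m}m}\le\Big(\frac{Km}n\Big)^m.$$
The case $m=1$ is the expectation bound. Markov's inequality with $m=\lceil\ln(1/\delta)\rceil$ gives the tail bound if this $m$ is at most $n$. Otherwise $\tau_\delta K/n>K$, while (1) implies $Y\le K$. $\square$

**Lemma 2.** *Let $0<s\le\rho\le D$, and suppose that $S_J$ is not $(\rho-s,D,2\varepsilon)$-flat. Then there are weights $\mu_j\ge0$ with $\sum_{j\in J}\mu_j\le2D/s$ such that $\sum_{j\in J\setminus I}\mu_j\ge1$ whenever $I\subseteq J$ and $S_I$ is $(\rho,D,\varepsilon)$-flat.*

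*Proof.* Let $\mathcal I$ be the collection of such sets $I$. We may assume that it is non-empty. For each $I\in\mathcal I$, choose a point $u_I$ witnessing its flatness.

Suppose that some distribution on $\mathcal I$ has $\Pr(j\notin I)\le s/(2D)$ for every $j\in J$. Put $u=\mathbb Eu_I$ and $u^j=\mathbb E[u_I\mid j\in I]$. Then $\|u\|\le D$ and
$$\|u-u^j\|\le2D\Pr(j\notin I)\le s.$$
The function $f_j^\rho$ is convex and $\Pr(j\in I)\ge1/2$, so
$$f_j^{\rho-s}(u)\le f_j^\rho(u^j)\le2\,\mathbb E\big[f_j^\rho(u_I)\mathbf 1\{j\in I\}\big].$$
Summing over $j$ gives $\sum_jf_j^{\rho-s}(u)\le2n\varepsilon$, contrary to the hypothesis.

Thus every distribution on $\mathcal I$ omits some $j$ with probability greater than $s/(2D)$. By the minimax theorem for finite games, there is a distribution $\nu$ on $J$ with $\nu(J\setminus I)\ge s/(2D)$ for all $I\in\mathcal I$. Take $\mu=(2D/s)\nu$. $\square$

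### A.2 Proof of Theorem 1

Put $\gamma=\rho-r$. For any index set $I$, let $w^I$ be the point of least norm in $\bigcap_{j\in I}C_{z_j}$, when this set is non-empty. Define
$$\ell(S_I,z)=\min\{\operatorname{dist}(w^I,C_z),D\}$$
if $S_I$ is $(\rho,D)$-flat, and $\ell(S_I,z)=0$ otherwise. The distance to the empty set is $\infty$. We verify the hypothesis of Lemma 1 with $K=4D^2/\gamma$.

**Case 1: $S_J$ is not $(\rho-\gamma/2,D)$-flat.** Apply Lemma 2 with $s=\gamma/2$ and $\varepsilon=0$, and take $\Lambda_j=D\mu_j$. These weights sum to at most $K$. They satisfy (1) because $\ell\le D$ and $\ell$ vanishes on samples that are not flat.

**Case 2: $S_J$ is $(\rho-\gamma/2,D)$-flat, with witness $u$.** Every $C_{z_j}$ contains the ball of radius $\gamma/2$ around $u$. For finitely many convex sets with a common interior point, the normal cone of the intersection is the sum of the normal cones (Rockafellar, 1970, Corollary 23.8.1). The optimality of $w^J$ therefore gives vectors $g_j$ with
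$$-w^J=\sum_{j\in J}g_j,\qquad\langle g_j,w-w^J\rangle\le0\quad\text{for all }w\in C_{z_j}.$$
Maximizing over $w$ in the ball around $u$ gives $\frac\gamma2\|g_j\|\le\langle g_j,w^J-u\rangle$. Summing,
$$\frac\gamma2\sum_{j\in J}\|g_j\|\le\langle w^J,u-w^J\rangle\le\|w^J\|\big(D-\|w^J\|\big)\le\frac{D^2}4.$$
So the weights $\Lambda_j=\|g_j\|$ sum to at most $D^2/(2\gamma)\le K$.

For $I\subset J$, the point $w^J$ is feasible for $I$, so $\langle w^I,w^I-w^J\rangle\le0$. Also, $w^I\in C_{z_j}$ for $j\in I$. Consequently,
$$\|w^I-w^J\|^2\le\sum_{j\in J}\langle g_j,w^I-w^J\rangle\le\|w^I-w^J\|\sum_{j\in J\setminus I}\|g_j\|.$$
Since $w^J\in C_{z_j}$ for every $j\in J$, this proves (1). Lemma 1 now gives the bounds on $Y$.

**Flat problems.** If the problem is $(\rho,D)$-flat, then $w^\star\in C_z$ almost surely. The point $\widehat w$ is the projection of the origin onto a closed convex set containing $w^\star$, so
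$$\operatorname{dist}(\widehat w,C_z)\le\|\widehat w-w^\star\|\le D.$$
The truncation in $Y$ is thus inactive. For $w'\in C_z$ and $\|v\|\le r$, the point $w'+v$ is a global minimizer of $f(\cdot,z)$ with value zero. It follows that $f^r(\widehat w,z)$ is at most $\frac\beta2\operatorname{dist}(\widehat w,C_z)^2$ in the smooth case, and at most $G\operatorname{dist}(\widehat w,C_z)$ in the Lipschitz case. Hence $F^r(\widehat w)\le\frac{\beta D}2Y$ and $F^r(\widehat w)\le GY$, respectively.

The same argument gives $F(\widehat w)\le\beta D^2/2$ and $F(\widehat w)\le GD$, respectively, for every $r\le\rho$. $\square$

## B Proofs for Section 4

We use three standard facts about a non-negative, convex, $L$-smooth function $h$ and a step size $\eta\le1/L$:

- $\|\nabla h(w)\|^2\le2Lh(w)$ for all $w$.
- The map $w\mapsto w-\eta\nabla h(w)$ is non-expansive.
- GD satisfies $h(w_{T+1})\le h(u)+\|w_1-u\|^2/(2\eta T)$ for every $u$.

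**Proof of Theorem 2.** For $|J|\le2n$, the function $F_J=\frac1n\sum_{j\in J}f_j$ is $2\beta$-smooth. Let $w_t^J$ be the iterates of GD on $F_J$, and write $w^J=w^J_{T+1}$. Define
$$\ell(S_I,z)=\min\{f(w^I,z),\beta D^2\}$$
if $S_I$ is $(\rho,D,\varepsilon)$-flat, and $\ell(S_I,z)=0$ otherwise. We apply Lemma 1 with
$$K=4n\varepsilon+\frac{nD^2}{\eta T}+\frac{4\beta D(D^2+\eta T\varepsilon)}\rho.$$

**Case 1: $S_J$ is not $(\rho/2,D,2\varepsilon)$-flat.** Apply Lemma 2 with $s=\rho/2$. The weights $\Lambda_j=\beta D^2\mu_j$ satisfy (1) and sum to at most $4\beta D^3/\rho\le K$.

**Case 2: $S_J$ is $(\rho/2,D,2\varepsilon)$-flat, with witness $u$.** Let $g_{t,j}=\nabla f_j(w_t^J)$. Maximizing the gradient inequality over the ball of radius $\rho/2$ around $u$ gives
$$f_j^{\rho/2}(u)\ge f_j(w_t^J)+\langle g_{t,j},u-w_t^J\rangle+\frac\rho2\|g_{t,j}\|.$$
Sum this over $j$, and use $\eta^2\|\nabla F_J\|^2\le4\eta^2\beta F_J\le2\eta F_J$. Expanding the GD update then yields
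$$\|w_{t+1}^J-u\|^2\le\|w_t^J-u\|^2+4\eta\varepsilon-\frac{\eta\rho}n\sum_{j\in J}\|g_{t,j}\|.\tag{2}$$
Set $\lambda_j=\frac\eta n\sum_{t=1}^T\|g_{t,j}\|$. Telescoping (2) gives
$$\sum_{j\in J}\lambda_j\le\frac{D^2+4\eta T\varepsilon}\rho.$$

For $I\subset J$, a step on $F_J$ equals a step on $F_I$ minus $\frac\eta n\sum_{j\in J\setminus I}g_{t,j}$. By non-expansiveness,
$$\|w^I-w^J\|\le\sum_{j\in J\setminus I}\lambda_j.$$
Smoothness and the first standard fact imply $f_j(w^I)\le2f_j(w^J)+\beta\|w^I-w^J\|^2$. Since $\min\{a^2,D^2\}\le Da$ for $a\ge0$,
$$\min\{f_j(w^I),\beta D^2\}\le2f_j(w^J)+\beta D\|w^I-w^J\|.$$
The weights $\Lambda_j=2f_j(w^J)+\beta D\lambda_j$ therefore satisfy (1). They sum to at most $K$, because $F_J(w^J)\le2\varepsilon+D^2/(2\eta T)$. Lemma 1 proves the bounds on $Y$.

**Flat problems.** Apply (2) with $J=[n]$, $u=w^\star$ and $\varepsilon=0$. It gives $\|w_t-w^\star\|\le D$, so $f(w_t,z)\le\beta D^2/2$ almost surely and the truncation is inactive. It also shows that the trajectory has length at most $D^2/\rho$. The iterates thus converge, and their limit is an ERM by the third standard fact. By bounded convergence, $F(w_{T+1})\to F(w_\infty)$ almost surely. Letting $T\to\infty$ and using Fatou's lemma gives both bounds for $w_\infty$. $\square$

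## C Proofs for Section 5

By rescaling, we assume $D=1$ throughout.

### C.1 The construction

Fix integers $N\ge2$ and $1\le k\le N/2$, and let $M=N^2$. Define
$$\alpha_0=1,\qquad\alpha_t=\frac1{\sqrt{kt}}\quad(1\le t\le k),\qquad c_t=\frac{\alpha_t}{\binom Nt}\quad(0\le t\le k).$$
The sequence $c_t$ is non-increasing. Comparison with integrals gives
$$\sum_{t=0}^k\alpha_t\le3,\qquad\sum_{t=1}^k\frac1{t\alpha_t}\le2k,\qquad\sum_{t=1}^kt\alpha_t\ge\frac{2k}3.\tag{3}$$

A point $w=(x,y)$ has a coordinate $x_B$ for each $B\subseteq[M]$ with $|B|\le k$, and one further coordinate $y$. We use the inner product
$$\langle w,w'\rangle=\sum_Bc_{|B|}x_Bx'_B+yy'.$$
After rescaling the coordinates, this is the Euclidean space $\mathbb R^d$ with $d=\exp(O(k\log N))$.

For $j\in[M]$, define the proper affine subspace
$$L_j=\big\{(x,y):\ x_\varnothing+y=1,\ \ x_{B\cup\{j\}}=x_B\text{ whenever }j\notin B\text{ and }|B|<k\big\}.$$
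Every $L_j$ contains the unit vector $w^\star=(0,1)$. Every $w=(x,y)$ satisfies
$$\operatorname{dist}(w,L_j)\ge\frac{|x_\varnothing+y-1|}{\sqrt2},\tag{4}$$
$$\operatorname{dist}(w,L_j)^2\ge\frac12\sum_{B\not\ni j,\ |B|<k}c_{|B|+1}\big(x_{B\cup\{j\}}-x_B\big)^2.\tag{5}$$
Inequality (4) uses $c_0=1$. For (5), note that the pairs $\{B,B\cup\{j\}\}$ are disjoint, and that
$$c_t(a-s)^2+c_{t+1}(b-s)^2\ge\tfrac12c_{t+1}(a-b)^2\qquad\text{for all real }a,b,s.$$

Call a set $A\subseteq[M]$ *admissible* if $|A|\le N$ and $\binom{|A|}k\ge\frac12\binom Nk$. In particular, every set of size $N$ is admissible. Let
$$U_A=\bigcap_{j\in A}(L_j-w^\star)$$
be the linear space of directions parallel to all $L_j$ with $j\in A$.

**Lemma 3.** *Let $A$ be admissible and let $p$ be orthogonal to $U_A$. If*
$$\operatorname{dist}(p,L_j)\le\frac1{25\sqrt{Nk}}\quad\text{for all }j\in A,$$
*then*
$$\operatorname{dist}(p,L_j)\ge\frac1{25}\sqrt{\frac kN}\quad\text{for all }j\notin A.$$

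*Proof.* Write $p=(x,y)$ and $m=|A|$, so $k\le m\le N$. Put $a_t=c_t\binom mt$. The ratio $\binom mt/\binom Nt$ is non-increasing in $t$, so admissibility gives
$$\alpha_t/2\le a_t\le\alpha_t\qquad(0\le t\le k).$$
Let $\bar x_t$ be the average of $x_B$ over the subsets $B\subseteq A$ of size $t$, and let $\theta=\min_{0\le t\le k}\bar x_t$.

**Step 1: the level averages are close to each other.** For $1\le t\le k$, there are $t\binom mt$ pairs $(B,j)$ with $B\subseteq A$, $|B|=t-1$ and $j\in A\setminus B$. The average of $x_{B\cup\{j\}}-x_B$ over these pairs is $\bar x_t-\bar x_{t-1}$. Sum (5) over $j\in A$, keep only these pairs, and apply Jensen's inequality at each level:
$$\sum_{t=1}^kta_t(\bar x_t-\bar x_{t-1})^2\le\frac{2m}{625Nk}\le\frac2{625k}.$$
By (3), $\sum_{t=1}^k1/(ta_t)\le4k$. The Cauchy–Schwarz inequality gives
$$\sum_{t=1}^k|\bar x_t-\bar x_{t-1}|\le\frac{\sqrt8}{25}\le\frac18.$$
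Thus $\bar x_t\le\theta+1/8$ for every $t$.

**Step 2: the level averages are bounded away from zero.** The vector with $x$-coordinates $\mathbf 1\{B\subseteq A\}$ and $y$-coordinate $-1$ belongs to $U_A$. Orthogonality to it means that $y=\sum_{t=0}^ka_t\bar x_t$. Using (4) and $Nk\ge2$,
$$\frac{24}{25}\le\bar x_0+y\le\Big(1+\sum_{t=0}^ka_t\Big)\Big(\theta+\frac18\Big).$$
By (3), the first factor on the right lies in $[1,4]$. Hence $\theta\ge\frac6{25}-\frac18\ge\frac1{10}$.

**Step 3: every unseen constraint is violated.** Fix $j\notin A$. The vector with $x$-coordinates $\mathbf 1\{B\setminus A=\{j\}\}$ and $y$-coordinate $0$ belongs to $U_A$. Let $\sum'$ denote summation over $B\subseteq A$ with $|B|<k$. Orthogonality gives
$$\sum\nolimits'c_{|B|+1}\,x_{B\cup\{j\}}=0.$$
By (3), the total weight in this sum satisfies
$$b:=\sum\nolimits'c_{|B|+1}=\sum_{t=1}^kc_t\binom m{t-1}=\sum_{t=1}^k\frac{ta_t}{m-t+1}\ge\frac k{3N}.$$
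Moreover,
$$\sum\nolimits'c_{|B|+1}\big(x_B-x_{B\cup\{j\}}\big)=\sum_{t=1}^kc_t\binom m{t-1}\bar x_{t-1}\ge\theta b.$$
By (5) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(p,L_j)^2\ge\frac{\theta^2b}2\ge\frac k{600N}\ge\frac k{625N}.\qquad\square$$

### C.2 Hiding the solution

Let $\mathcal Z$ be the set of non-empty affine subspaces of $\mathbb R^d$. Given a convex, non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, define the convex loss
$$f(w,z)=\varphi(\operatorname{dist}(w,z)).$$

Fix $q\in(0,1]$. For an orthogonal map $Q$, define $\mathcal D_Q$ as follows. With probability $q$, draw $j$ uniformly from $[M]$ and return the *informative* example $QL_j$. Otherwise return $\mathbb R^d$, whose loss is identically zero. All these subspaces contain the unit vector $Qw^\star$.

Write $F_Q$ for the population risk under $\mathcal D_Q$. Let $X\sim\operatorname{Bin}(n,q)$ be the number of informative draws, and let $A$ be the set of their indices. The law of $A$ does not depend on $Q$. By a union bound on collisions,
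$$\Pr(|A|=X\mid X)\ge1-\binom N2\Big/M\ge\frac12\qquad\text{whenever }X\le N.\tag{6}$$

**Lemma 4.** *For every learner there is an orthogonal map $Q$ such that, under $\mathcal D_Q$, with probability at least $\frac12\Pr(A\text{ is admissible})$,*
$$\max_i\operatorname{dist}(\widehat w,z_i)>\frac1{25\sqrt{Nk}}\qquad\text{or}\qquad F_Q(\widehat w)\ge\frac q2\,\varphi\Big(\frac1{25}\sqrt{\frac kN}\Big).\tag{7}$$

*Proof.* Draw $Q$ from the Haar measure on the orthogonal group, independently of everything else. Condition on the learner's randomness, on which draws are informative, and on their indices. Suppose that $A$ is admissible.

Let $P$ be the orthogonal projection onto $U_A$, and let $R=\mathrm{Id}-2P$. This map is an orthogonal involution, and it moves each point by an element of $U_A$. Hence $RL_j=L_j$ for all $j\in A$. The maps $Q$ and $QR$ therefore produce the same sample and the same output $\widehat w$.

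We claim that (7) holds for at least one of $Q$ and $QR$. If the first alternative holds, it holds for both. Otherwise, put $w=Q^{-1}\widehat w$ and
$$p=\tfrac12(w+Rw)=w-Pw.$$
Then $p$ is orthogonal to $U_A$, and $\operatorname{dist}(p,L_j)=\operatorname{dist}(\widehat w,QL_j)$ for $j\in A$. So Lemma 3 applies to $p$. By convexity and $|A|\le M/2$,
$$\frac{F_Q(\widehat w)+F_{QR}(\widehat w)}2=\frac{F_{\mathrm{Id}}(w)+F_{\mathrm{Id}}(Rw)}2\ge F_{\mathrm{Id}}(p)\ge\frac q2\,\varphi\Big(\frac1{25}\sqrt{\frac kN}\Big).$$
This proves the claim.

The map $Q\mapsto QR$ preserves Haar measure, so (7) has conditional probability at least $1/2$. Averaging over the conditioning and applying Fubini's theorem gives a fixed $Q$ with the stated property. $\square$

### C.3 Proof of Theorem 3

Take $\varphi(s)=\frac\beta2[s-\rho]_+^2$. Then $f(\cdot,z)$ is $\beta/2$ times the squared distance to the closed $\rho$-neighborhood of $z$. This neighborhood is convex, so the loss is $\beta$-smooth. Every $\mathcal D_Q$ defines a $(\rho,1)$-flat problem, with flat minimum $Qw^\star$.

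Put $\gamma=\rho-r$ and
$$N=\min\Big\{n,\Big\lfloor\frac1{50\gamma}\Big\rfloor\Big\},\qquad k=\lfloor N/2\rfloor,\qquad q=\frac Nn,$$
where $N=n$ if $\gamma=0$. Since $\gamma\le1/200$, we have $N\ge2$. We also have $\kappa/100\le N\le\kappa$, $\gamma\le1/(50N)$ and $k/N\ge1/3$.

Suppose that $F_S^r(\widehat w)\le\beta/(5000n\kappa^2)$. For an informative example $z_i$, moving away from $z_i$ by $r$ in a normal direction increases the distance to $z_i$ by $r$. Since the other losses are non-negative,
$$\frac\beta2\big[\operatorname{dist}(\widehat w,z_i)-\gamma\big]_+^2\le nF_S^r(\widehat w)\le\frac\beta{5000N^2}.$$
It follows that
$$\operatorname{dist}(\widehat w,z_i)\le\gamma+\frac1{50N}\le\frac1{25N}\le\frac1{25\sqrt{Nk}}.$$
This excludes the first alternative in (7). Since $\frac1{25}\sqrt{k/N}\ge\frac1{50}$ and $\rho\le\frac1{200}$, the second alternative gives
$$F_Q(\widehat w)\ge\frac N{2n}\cdot\frac\beta2\cdot10^{-4}\ge\frac{\beta\kappa}{4\cdot10^6\,n}.$$

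It remains to bound the probability in Lemma 4. If $\gamma\le1/(50n)$, then $X=N=n$, and (6) gives probability at least $1/4$.

In general, $X$ has mean $N$ and variance at most $N$, and $N$ is its most likely value. By Chebyshev's inequality, $|X-N|<2\sqrt N$ with probability at least $3/4$. This interval contains at most $5\sqrt N$ integers, so $\Pr(X=N)\ge3/(20\sqrt N)$. By (6), the probability in Lemma 4 is at least
$$\frac3{80\sqrt N}\ge\frac1{27\sqrt\kappa}.\qquad\square$$

### C.4 Proof of Theorem 4

Take $\varphi(s)=G[s-\rho]_+$. The loss is $G$-Lipschitz, and every $\mathcal D_Q$ defines a $(\rho,1)$-flat problem. Let $H=\lfloor(50\rho)^{-2}\rfloor$, so that $H\ge16$ and $\sqrt H\ge1/(100\rho)$. We choose the parameters in two cases.

- **If $n\le H$,** take $N=n$, $q=1$ and $k=\min\{\lfloor n/2\rfloor,\lfloor H/n\rfloor\}$. By (6), $A$ is admissible with probability at least $1/2$.

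- **If $n>H$,** take $N=H$, $q=3N/(4n)$ and $k=1$. Admissibility now means $N/2\le|A|\le N$. Chebyshev's inequality gives $\Pr(|X-3N/4|>N/4)\le12/N\le3/4$. By (6), $A$ is admissible with probability at least $1/8$.

In both cases, $q\ge3N/(4n)$ and $\min\{n^2/3,H/2\}\le Nk\le H$. In particular,
$$\rho\le\frac1{50\sqrt{Nk}}\le\frac1{50}\sqrt{\frac kN}.$$
An interpolating learner has $\operatorname{dist}(\widehat w,z_i)\le\rho$ for all $i$, which excludes the first alternative in (7). By Lemma 4, there is a $Q$ such that, with probability at least $1/16$,
$$F_Q(\widehat w)\ge\frac{3N}{8n}\cdot\frac G{50}\sqrt{\frac kN}=\frac{3G\sqrt{Nk}}{400\,n}\ge c\,G\min\Big\{1,\frac1{\rho n}\Big\}.\qquad\square$$

Finally, we justify the remark after Theorem 4. Suppose that $\varphi(s)>0$ for all $s>0$, as is the case for $\varphi(s)=s^4$. An interpolating learner must then return a point in every observed subspace. Lemma 4, with $N=n$, $q=1$ and $k=\lfloor n/2\rfloor$, gives risk at least $\frac12\varphi(1/50)$ with probability at least $1/4$, for every $n\ge2$.
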